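# Minimax Estimation of Sparsity-Induced Weak Factor Models of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately sparsity-induced weak factor (sWF) models can be estimated. There are $N$ series of length $T=N^\tau$, the $k$th of $r$ factors has strength $N_k=N^{\alpha_k}$, and the errors may be serially and cross-sectionally dependent. Uematsu and Yamagata (2023a) bound the error of the sparse orthogonal factor regression (SOFAR) estimator when the exponents are close to one another and $T$ is large enough. The later theory for the principal components (PC) estimator requires $\alpha_r+\tau>1$. We remove both restrictions. For all $\alpha_k\in(0,1]$ and $\tau>0$, SOFAR estimates the $k$th factor at the rate $N_k^{-1/2}+(\log N/T)^{1/2}$ and its loadings at the relative rate $N_k^{-1}+(\log N/T)^{1/2}$, whatever the strengths of the other factors. A closed-form correction attains the rates $N_k^{-1/2}+T^{-1/2}$ and $N_k^{-1}+\{\log(eN/N_k)/T\}^{1/2}$, which we prove to be minimax. The number of factors need not be known, and the analysis extends to approximately sparse loadings.

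**Keywords.** Sparsity-induced weak factor models, (Debiased) SOFAR estimator, Estimation error bound, Minimax lower bound, Approximate sparsity, Number of factors.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) is a standard description of large economic and financial panels. Its classical estimation theory, due to Bai and Ng (2002) and Bai (2003) among others, concerns factors that affect a fixed fraction of the series. Many panels also contain sectoral or regional factors that affect far fewer. We ask how well such a factor can be estimated when much stronger factors are present and the sample is short.

### 1.1 Weak factors and existing error bounds

Consider the model

$$x_t=B^0f_t^0+e_t,\qquad t=1,\dots,T,\tag{1}$$

where $x_t\in\mathbb R^N$, $f_t^0\in\mathbb R^r$ has identity covariance, and $B^0$ has orthogonal columns. In the sWF model of Uematsu and Yamagata (2023a, hereafter UY), the $k$th column has $N_k=N^{\alpha_k}$ nonzero entries and squared length of order $N_k$, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. Write $T=N^\tau$ and $L=\log(N\vee T)$. The main result of UY, their Theorem 2, assumes

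$$\alpha_1+(1\vee\tau)/2<3\alpha_r/2+\tau/2\tag{2}$$

and states that the $\ell_1$-penalized SOFAR estimator satisfies

$$\frac{\|\hat F-F^0\|_{\rm F}}{T^{1/2}}\lesssim\frac{N_1^{3/2}L^{1/2}}{N_r(N_r\wedge T)},\qquad \frac{\|\hat B-B^0\|_{\rm F}}{N_1^{1/2}}\lesssim\frac{N_1T^{1/2}L^{1/2}}{N_r(N_r\wedge T)}.\tag{3}$$

If one factor is strong, (2) excludes every factor with exponent at most $2/3$.

Sharper bounds have since been obtained for the unpenalized PC estimator. Building on Bai and Ng (2023), Jiang et al. (2026, Theorem 3) show that if $\alpha_r+\tau>1$, then

$$\frac{\|\hat F_{\sf PC}-F^0\|_{\rm F}}{T^{1/2}}=O_p\Big(\frac1{N_r^{1/2}}+\frac N{N_rT}\Big),\qquad \|\hat B_{\sf PC}-B^0\|_{\rm F}=O_p\Big(\frac{N^{1/2}}{T^{1/2}}+\frac1{N_r^{1/2}}\Big),\tag{4}$$

for a target normalized so that $F^{0\prime}F^0/T=I_r$ in the sample. In many designs (4) is smaller than (3), so these results leave the benefit of penalization unclear.

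### 1.2 Contributions

Our main result, Theorem 2, concerns the estimator of UY with the same order of penalty and under weaker assumptions. Condition (2) is dropped, and no condition on the exponents replaces it. Each factor has its own bound, which involves no other factor's strength. The bounds are never larger than (3). They also cover $\alpha_r+\tau<1$, where the PC loadings can be inconsistent.

We then derive minimax lower bounds and match them with a debiased estimator. For exactly sparse loadings, this settles the minimax rate for every factor and every loading vector at all $(\alpha_1,\dots,\alpha_r,\tau)$. We also treat approximately sparse loadings and estimate $r$ consistently throughout this range. UY had left both lower bounds and approximate sparsity for later study.

The main obstacle is the shrinkage bias. Comparing the objective at the estimator and at the truth controls the total squared error only on the scale $N_1L/T$, which may exceed the entire signal $N_r$ of the weakest factor. We proceed from the strongest factor to the weakest. At each stage we hold the leading estimated columns fixed and compare only the remaining ones with a feasible alternative. The two orthogonality constraints and the first-order conditions together show that what remains of the stronger factors acts like additional noise.

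### 1.3 Related work

Fan et al. (2024) and Choi and Yuan (2024) develop inference for the PC estimator with weak factors. Wei and Zhang (2024) threshold the PC loadings when $\alpha_r>1/2$. All three require the signal to be above the PC threshold. Giglio et al. (2025) handle weak factors by selecting series with the help of an observed target variable, which we do not have.

The closest statistical literature is that on sparse principal component analysis. Vu and Lei (2012), Birnbaum et al. (2013) and Cai et al. (2013) obtain minimax rates for eigenvectors or principal subspaces from independent observations. Our sparse lower bound uses their type of construction. Ma (2013) allows spikes of different orders, but estimates only components whose eigengap is comparable to the largest spike. To our knowledge, no previous result gives factor-by-factor optimal rates in model (1) with arbitrarily different strengths and dependent errors.

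Our treatment of the $\ell_1$ penalty borrows the cone argument of Bickel et al. (2009). Debiasing through first-order conditions follows the idea of van de Geer et al. (2014). It has been applied to SOFAR, for the purpose of inference, by Uematsu and Yamagata (2023b) and Zheng et al. (2025). Our correction removes a rotation of the estimated factors that the penalty induces.

### 1.4 Organization and notational remarks

Sections 2 and 3 introduce the model and the estimators. Section 4 states the results, and Section 5 concludes. The proofs are in the Supplementary Material.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The Frobenius, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ free of $N$ and $T$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $N$ is sufficiently large and $\nu>0$ is fixed. "With high probability" means with probability at least $1-O((N\vee T)^{-\nu})$.

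## 2 Sparsity-Induced Weak Factor Models

In matrix form, (1) reads

$$X=F^0B^{0\prime}+E,\qquad \mathbb E[F^{0\prime}F^0/T]=I_r,\qquad B^{0\prime}B^0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2),$$

where $X$ is $T\times N$. Let $F_k^0$ and $b_k^0$ be the $k$th columns of $F^0$ and $B^0$. The number $r$ is fixed, and $\sigma_k^2\asymp N_k$.

We measure sparsity by $\sum_i|b_{ik}^0|^q$ for some $q\in[0,1]$, with the convention $0^0=0$. The case $q=0$ is the model of UY. For $q>0$, no loading needs to be zero. The supports of the columns may overlap arbitrarily, and individual loadings may be arbitrarily small or unbounded.

## 3 Estimation

### 3.1 SOFAR estimation

Fix an integer $m\ge r$, which need only be an upper bound on the number of factors. The SOFAR estimator (Uematsu et al., 2019; UY) is any global solution $(\hat F,\hat B)$ of

$$\min_{F\in\mathbb R^{T\times m},\,B\in\mathbb R^{N\times m}}\ \tfrac12\|X-FB'\|_{\rm F}^2+\eta\|B\|_1\quad\text{subject to }F'F/T=I_m,\ \ B'B\text{ diagonal}.\tag{5}$$

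Put $\hat\sigma_k=\|\hat b_k\|$ and order the columns so that $\hat\sigma_1\ge\dots\ge\hat\sigma_m$. Since signs are not identified, we state the upper bounds for the signs with $\hat F_k'F_k^0\ge0$. The number of factors is estimated by

$$\hat r=\#\{k:\hat\sigma_k^2>\log N\}.$$

### 3.2 Debiased SOFAR estimation

For $k\le\hat r$, define

$$\check F_k=\hat F_k-\sum_{j\le\hat r,\ j\ne k}A_{jk}\hat F_j,\qquad A_{jk}=\frac{2\,\hat F_j'X\hat b_k}{T(\hat\sigma_j^2-\hat\sigma_k^2)}.\tag{6}$$

Set $\check b_k=X'\check F_k/T$ if $\hat\sigma_k^2>N/\log N$, and $\check b_k=\hat b_k$ otherwise. Thus the factors are rotated slightly, and the loadings of strong factors are refitted without a penalty. The denominators in (6) are nonzero with high probability.

## 4 Theory

The following assumptions hold with a fixed constant $K\ge2$.

**Assumption 1** (Latent factors)**.** We have $f_t^0=\sum_{\ell\ge0}\Psi_\ell\zeta_{t-\ell}$, with $\sum_\ell\Psi_\ell\Psi_\ell'=I_r$ and $\sum_\ell\|\Psi_\ell\|\le K$. The variables $\zeta_{tk}$ are i.i.d. with mean zero, variance one and sub-Gaussian norm at most $K$.

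**Assumption 2** (Factor loadings)**.** The columns of $B^0$ are orthogonal, $N_k/K\le\sigma_k^2\le KN_k$, and $\sigma_{k+1}^2\le(1-1/K)\sigma_k^2$. For some $q\in[0,1]$, $\sum_i|b_{ik}^0|^q\le KN_k$ for all $k$.

**Assumption 3** (Idiosyncratic errors)**.** The matrix $E$ is independent of $F^0$, and $e_t=\sum_{\ell\ge0}\Phi_\ell\varepsilon_{t-\ell}$ with $\sum_\ell\|\Phi_\ell\|\le K$. The variables $\varepsilon_{ti}$ are i.i.d. with mean zero and sub-Gaussian norm at most $K$.

Assumptions 1–3 of UY imply these with $q=0$. We take

$$\eta=T\lambda,\qquad \lambda=c_\eta(L/T)^{1/2},\tag{7}$$

where $c_\eta$ is any constant above a threshold that depends only on $(K,m,\nu)$. In all the results, $\tau>0$ and $0<\alpha_r\le\dots\le\alpha_1\le1$ are arbitrary.

### 4.1 Determining the number of factors

**Theorem 1.** *Suppose that Assumptions 1–3 and (7) hold. With high probability, $\hat\sigma_k=\sigma_k(1+o(1))$ for $k\le r$ and $\hat\sigma_k=O(1)$ for $r<k\le m$. On this event, $\hat r=r$ and $\log\hat\sigma_k^2/\log N=\alpha_k+O(1/\log N)$ for $k\le r$.*

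For comparison, UY justify the eigenvalue method of Onatski (2010) when $\alpha_1<2\alpha_r$ and $\alpha_r+\tau>1$.

### 4.2 Estimation error bound

Let $P^\perp$ be the projection onto the orthogonal complement of the column space of $F^0$.

**Theorem 2** (SOFAR)**.** *Suppose that Assumptions 1–3 and (7) hold. With high probability, every global solution of (5) satisfies, for $k=1,\dots,r$,*

$$T^{-1/2}\|\hat F_k-F_k^0\|\lesssim N_k^{-1/2}+(L/T)^{1/2},\tag{8}$$

$$N_k^{-1/2}\|\hat b_k-b_k^0\|\lesssim N_k^{-1}+(L/T)^{1/2-q/4},\tag{9}$$

$$T^{-1/2}\|P^\perp\hat F_k\|\lesssim N_k^{-1/2}+(L/T)^{1-q/2}.\tag{10}$$

The proof uses the growth rates only through $N_r\to\infty$ and $L/T\to0$.

To compare with earlier results, take $q=0$ and sum over $k$. Where (2) holds, the factor bound in (3) improves by a factor of at least $(N_1/N_r)^{3/2}(1\vee N_r/T)^{1/2}$. The loading bound improves by a factor of at least $(N_1/N_r)\{1\vee(T^{1/2}\wedge T/N_r)\}$.

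Relative to (4), the term $N/(N_rT)$ becomes $L/T$ for the factor space in (10). The term $(N/T)^{1/2}$ becomes $(N_kL/T)^{1/2}$ for the $k$th loading vector. These are polynomial reductions when $\alpha_r<1$ and $\alpha_k<1$, respectively, and cost a logarithm for strong factors. Table 1 gives examples, of which the first three use the exponents in the simulations of UY.

**Table 1:** Powers of $N$, ignoring logarithms, in the bounds on $T^{-1/2}\|\hat F_2-F_2^0\|$ and $N_2^{-1/2}\|\hat b_2-b_2^0\|$ when $r=2$ and $q=0$.

| $(\alpha_1,\alpha_2,\tau)$ | SOFAR, bound (3) | PC, bound (4) | SOFAR, Theorem 2 |
|---|---|---|---|
| (0.9, 0.9, 1) | −0.45, −0.40 | −0.45, −0.45 | −0.45, −0.50 |
| (0.8, 0.5, 1) | not covered | −0.25, −0.25 | −0.25, −0.50 |
| (0.5, 0.4, 1) | −0.05, +0.25 | −0.20, −0.20 | −0.20, −0.40 |
| (1, 0.6, 0.5) | not covered | −0.10, −0.05 | −0.25, −0.25 |
| (1, 0.3, 0.5) | not covered | not covered | −0.15, −0.25 |

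**Remark 1.** The PC loadings can be inconsistent when $\alpha_k+\tau<1$, a phenomenon familiar from Johnstone and Lu (2009). Let the errors be i.i.d. standard normal, and let $s_j(\cdot)$ denote the $j$th singular value. Weyl's inequality gives $\|\hat b_{{\sf PC},k}\|=s_k(X)/T^{1/2}\ge s_{k+r}(E)/T^{1/2}\gtrsim(N/T)^{1/2}$ with high probability. This is of larger order than $\|b_k^0\|$.

### 4.3 Minimax optimality

**Theorem 3** (Debiased SOFAR)**.** *Suppose that Assumptions 1–3 and (7) hold with $q<1$. Then, for $k=1,\dots,r$,*

$$T^{-1/2}\|\check F_k-F_k^0\|=O_p(N_k^{-1/2}+T^{-1/2}).$$

*If $\alpha_k=1$, then $N^{-1/2}\|\check b_k-b_k^0\|=O_p(N^{-1}+T^{-1/2})$. If $\alpha_k<1$, then $\check b_k$ satisfies (9) with high probability.*

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3 for given $(r,\alpha_1,\dots,\alpha_r,\tau,q,K)$. Theorems 2 and 3 hold uniformly over $\mathcal P$. Write $\|a-b\|_\pm=\|a-b\|\wedge\|a+b\|$.

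**Theorem 4** (Lower bounds)**.** *Suppose that $K$ exceeds a constant depending only on $r$. There is $c_1>0$ such that, for each $k\le r$ and all estimators $\tilde F_k$ and $\tilde b_k$,*

$$\sup_{\mathcal P}\mathbb P\Big(T^{-1/2}\|\tilde F_k-F_k^0\|_\pm\ge c_1(N_k^{-1/2}+T^{-1/2})\Big)\ge\tfrac14,$$

$$\sup_{\mathcal P}\mathbb P\Big(N_k^{-1/2}\|\tilde b_k-b_k^0\|_\pm\ge c_1(N_k^{-1}+T^{-1/2})\Big)\ge\tfrac14.$$

*If $\alpha_k+q\tau/2<1$, the term $T^{-1/2}$ in the second statement may be replaced by $(L/T)^{1/2-q/4}$.*

The term $N_k^{-1}$ arises because the error covariance is unknown. The term $T^{-1/2}$ for the factors arises because they are normalized in population, so it does not conflict with (4). Theorems 3 and 4 give the following.

**Corollary 1.** *For $q=0$ and all exponents, the minimax rates in probability over $\mathcal P$ for the two losses in Theorem 4 are*

$$N_k^{-1/2}+T^{-1/2}\qquad\text{and}\qquad N_k^{-1}+\{\log(eN/N_k)/T\}^{1/2}.$$

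*The debiased SOFAR estimator attains them for all $k$ simultaneously, without knowledge of $r$ or the exponents.*

SOFAR itself is minimax for the $k$th loading vector if $\alpha_k+q\tau/2<1$, and for the $k$th factor if $\alpha_k<\tau$.

**Remark 2.** The logarithm in (8) cannot be removed without a correction. Let $r=2$, $\tau\le1$ and $N$ be even, with $b_1^0=(2,4,2,4,\dots)'$ and $b_2^0=(2,-1,2,-1,\dots)'$. Then $T^{-1/2}\|\hat F_2-F_2^0\|/\lambda\to4/15$ in probability; see Section A.5.

## 5 Conclusion

This paper has shown that SOFAR estimates each factor of an sWF model at a rate governed by that factor's own strength and the sample length. The result holds however weak the factor is relative to the others, and a simple correction makes the rates minimax for exactly sparse loadings.

Some questions remain. As in UY, the theory concerns global solutions of a nonconvex problem, and we do not prove that a particular algorithm finds one. For $q>0$ and $1-q\tau/2\le\alpha_k<1$, our upper and lower bounds for the loadings do not match. We also do not claim that the second term in (10) is optimal.

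# Supplementary Material

## A Proofs of the Main Results

Put $Y=X/\sqrt T$, $G=F^0/\sqrt T$, $W=E/\sqrt T$, $\hat U=\hat F/\sqrt T$ and $B=B^0$, so that $Y=GB'+W$. Dividing (5) by $T$ gives the objective $\frac12\|Y-\hat U\hat B'\|_{\rm F}^2+\lambda\|\hat B\|_1$, with $\hat U'\hat U=I_m$. The columns of $G$, $\hat U$ and $B$ are $g_k$, $\hat u_k$ and $b_k$. Subscripts $<k$ and $\ge k$ select blocks of columns, and $\iota_k$ is the $k$th coordinate vector. Define

$$d_k=\hat u_k-g_k,\qquad \Delta_k=\hat b_k-b_k,\qquad \pi_k=\lambda\|\hat b_k\|_1,\qquad \gamma=\|G'G-I_r\|,$$

$$H=G'\hat U,\qquad \Gamma=B'\hat B,\qquad S=\hat U'Y\hat B.$$

The $k$th columns of $H$ and $\Gamma$ are $H_k$ and $\Gamma_k$. For $k\le r$, let

$$\theta_k=\lambda+\sigma_k^{-2},\qquad \delta_k=\theta_k^{1/2},\qquad \beta_k=\lambda+\sigma_k^{-1}.$$

We use the following facts without comment:

- The quantities $\theta_k$, $\delta_k$ and $\beta_k$ are $o(1)$ and nondecreasing in $k\le r$.
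- The products $\sigma_k\delta_k$ and $\sigma_k\beta_k$ are at least one and nonincreasing in $k\le r$.
- We have $\theta_k\le\beta_k\le\sigma_k\theta_k$.
- We have $\|b_k\|_1\lesssim\sigma_k^2$, because $|x|\le|x|^q+x^2$.

For $k>r$, set $\sigma_k=0$ and $\beta_k=1$. Also set $\hat\sigma_{m+1}=0$.

Lemmas 1–4 are proved in Section B, independently of the theorems. Except in Section A.4, we work on the event $\mathcal E$ of Lemma 1.

### A.1 Proof of Theorem 1

*Proof.* Lemma 4 gives $|\hat\sigma_k/\sigma_k-1|\lesssim\delta_k$ for $k\le r$ and $\hat\sigma_k\lesssim1$ for $k>r$. The remaining claims follow from $\sigma_k^2\asymp N^{\alpha_k}$. □

### A.2 Proof of Theorem 2

*Proof.* Lemma 4 supplies preliminary rates. We sharpen them in four steps.

*Step 1: the equation for the factors.* Let $j\ne k$ and $k\le r$. Apply (B.5) with the larger of the two indices in the role of $j$. By Lemma 4 and the symmetry of $S$,

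$$|S_{jk}|\lesssim1+\lambda\sigma_{j\vee k}^2\le\sigma_k^2\theta_k.\tag{A.1}$$

Since $S_{kk}=\hat\sigma_k^2+\pi_k$ and $\pi_k\lesssim\sigma_k^2\theta_k$, the $k$th column of (B.3) gives

$$\|G\Gamma_k+W\hat b_k-\hat\sigma_k^2\hat u_k\|\lesssim\sigma_k^2\theta_k.\tag{A.2}$$

Lemma 1(a) gives $\|W\hat b_k\|\lesssim\sigma_k^2\beta_k$. It follows from (A.2) that

$$\|\Gamma_k\|\lesssim\sigma_k^2,\qquad \|P^\perp\hat u_k\|\lesssim\beta_k.\tag{A.3}$$

Multiply the vector in (A.2) by $g_j'$, and use $|g_j'W\hat b_k|\le\pi_k$ and $\gamma\le\lambda$. This yields

$$\Gamma_{jk}=\hat\sigma_k^2H_{jk}+O(\sigma_k^2\theta_k),\qquad j,k\le r.\tag{A.4}$$

*Step 2: proof of (8).* For distinct $j,k\le r$, the orthogonality of the columns of $B$, $\hat B$ and $\hat U$ gives the identities

$$\Gamma_{jk}+\Gamma_{kj}=-\Delta_j'\Delta_k,\qquad H_{jk}+H_{kj}=g_j'g_k-d_j'd_k,\qquad 2H_{kk}=1+\|g_k\|^2-\|d_k\|^2.\tag{A.5}$$

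Let $j<k$. Lemma 4 gives $|\Delta_j'\Delta_k|\lesssim\sigma_j^2\theta_j$. Adding (A.4) to its counterpart with $j$ and $k$ exchanged, we obtain

$$\hat\sigma_k^2H_{jk}+\hat\sigma_j^2H_{kj}=O(\sigma_j^2\theta_j),\qquad H_{jk}+H_{kj}=O(\lambda+\delta_j\delta_k).$$

Now $\sigma_k^2(\lambda+\delta_j\delta_k)\lesssim\sigma_j^2\theta_j$ and $\hat\sigma_j^2-\hat\sigma_k^2\gtrsim\sigma_j^2$. Eliminating $H_{jk}$ gives $|H_{kj}|\lesssim\theta_j$, and then $|H_{jk}|\lesssim\theta_k$. Together with the last identity in (A.5), this proves

$$\|H_k-\iota_k\|\lesssim\theta_k,\qquad k\le r.\tag{A.6}$$

Since $d_k=P^\perp\hat u_k+G\{(G'G)^{-1}H_k-\iota_k\}$, (A.3) and (A.6) imply $\|d_k\|\lesssim\beta_k$. This is (8).

*Step 3: proof of (9).* Fix $k\le r$ and put $\rho=\sigma_k\theta_k$. By Step 2 and Lemma 4, Lemma 3 applies with $\phi_k\lesssim\rho$. In particular,

$$\|\hat B_{<k}'b_k\|\lesssim\rho\sigma_k+\lambda\|b_k\|_1\lesssim\rho\sigma_k.$$

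Let $w=\sum_{l<k}\hat b_l(\hat b_l'b_k)/\hat\sigma_l^2$, which is zero if $k=1$. Since $\hat\sigma_l\gtrsim\sigma_k$ and $\pi_l/\hat\sigma_l^2\lesssim\theta_k$ for $l<k$,

$$\|w\|\lesssim\rho,\qquad\lambda\|w\|_1\lesssim\rho^2.\tag{A.7}$$

The vector $v=\Delta_k+w$ is orthogonal to $\hat B_{<k}$. Rewrite (B.4) as

$$\Delta_k+\lambda z_k=B(H_k-\iota_k)-\sum_jM_{jk}\hat b_j+W'\hat u_k,$$

and take the inner product with $v$. The terms on the right are bounded as follows.

- The columns $b_j$ and $\hat b_j$ with $j\ge k$ contribute $O(\rho\|v\|)$, by (A.6) and Lemma 4.
- The columns $\hat b_j$ with $j<k$ contribute zero.
- The columns $b_j$ with $j<k$ contribute $O(\theta_k(\rho\|v\|+\lambda\|v\|_1))$, by (A.6) and Lemma 3.
- The noise contributes at most $c\lambda\|v\|_1+C\beta_k(\|v\|+\lambda\|v\|_1)$, by (B.1).

Thus $v'(\Delta_k+\lambda z_k)\le C\rho\|v\|+\frac\lambda2\|v\|_1$. By (A.7),

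$$\|\Delta_k\|^2+\lambda z_k'\Delta_k\le C\rho\|\Delta_k\|+\tfrac\lambda2\|\Delta_k\|_1+C\rho^2.$$

Let $J=\{i:|b_{ik}|>\lambda\}$. Then

$$z_k'\Delta_k\ge\|\hat b_k\|_1-\|b_k\|_1\ge\|\Delta_k\|_1-2|J|^{1/2}\|\Delta_k\|-2\sum_{i\notin J}|b_{ik}|,$$

and

$$\lambda^2|J|+\lambda\sum_{i\notin J}|b_{ik}|\le\lambda^{2-q}\sum_i|b_{ik}|^q\lesssim\sigma_k^2\lambda^{2-q}.$$

Combining the last three displays gives

$$\|\Delta_k\|^2+\lambda\|\Delta_k\|_1\lesssim\sigma_k^2\lambda^{2-q}+\rho^2\lesssim\sigma_k^2\lambda^{2-q}+\sigma_k^{-2},\tag{A.8}$$

which proves (9).

*Step 4: proof of (10).* By Lemma 1(a), Lemma 1(d) and (A.8),

$$\|W\hat b_k\|\le\|Wb_k\|+\|W\Delta_k\|\lesssim\sigma_k+\sigma_k^2\lambda^{2-q}.$$

Since $\sigma_{j\vee k}\le\sigma_j\wedge\sigma_k$, (A.1) gives, for every $j\le m$ with $j\ne k$,

$$|S_{jk}|\beta_j\lesssim1+\lambda\sigma_k+\lambda^2\sigma_k^2\lesssim1+\lambda^2\sigma_k^2.\tag{A.9}$$

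Apply $P^\perp$ to the $k$th column of (B.3). As $\|P^\perp\hat u_j\|\lesssim\beta_j$ for all $j\le m$,

$$S_{kk}\|P^\perp\hat u_k\|\le\|W\hat b_k\|+C\sum_{j\ne k}|S_{jk}|\beta_j\lesssim\sigma_k+\sigma_k^2\lambda^{2-q}.$$

Dividing by $S_{kk}\gtrsim\sigma_k^2$ completes the proof. □

### A.3 Proof of Theorem 3

*Proof.* On $\mathcal E$ we have $\hat r=r$ and $A_{jk}=2S_{jk}/(\hat\sigma_j^2-\hat\sigma_k^2)=-A_{kj}$. Put

$$\xi=\gamma+\max_{k\le r}\|G'Wb_k\|/\sigma_k,\qquad \omega_k=\xi+\lambda^{2-q}+\sigma_k^{-2}.$$

Then $\omega_k$ is nondecreasing in $k$, $\sigma_k^2\omega_k$ is nonincreasing, and $\beta_k^2\le2\omega_k$. The right sides of (A.8) and (A.9) are at most $\sigma_k^2\omega_k$.

For distinct $j,k\le r$, multiply the $k$th column of (B.3) by $g_j'$:

$$g_j'G\Gamma_k+g_j'Wb_k+g_j'W\Delta_k=H_{jk}S_{kk}+S_{jk}+\sum_{l\ne k}(H_{jl}-1\{j=l\})S_{lk}.$$

By (A.3), (A.8) and Lemma 1(b), the left side is $\Gamma_{jk}+O(\sigma_k^2\omega_k)$. On the right, $|H_{jk}|\pi_k\lesssim\sigma_k^2\theta_k^2$, and $|H_{jl}-1\{j=l\}|\lesssim\beta_l$ for all $l\le m$. Hence (A.9) gives a refinement of (A.4):

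$$\Gamma_{jk}=\hat\sigma_k^2H_{jk}+S_{jk}+O(\sigma_k^2\omega_k).$$

For $j<k$, the identities (A.5) now yield

$$\hat\sigma_k^2H_{jk}+\hat\sigma_j^2H_{kj}+2S_{jk}=O(\sigma_j^2\omega_j),\qquad H_{jk}+H_{kj}=O(\gamma+\beta_j\beta_k).$$

Since $\sigma_k^2(\gamma+\beta_j\beta_k)\lesssim\sigma_j^2\omega_j$, elimination gives $H_{kj}=A_{kj}+O(\omega_j)$, and then $H_{jk}=A_{jk}+O(\omega_k)$. Also $H_{kk}=1+O(\omega_k)$.

By (A.1) and (A.9), $|A_{jk}|\lesssim\theta_k$ and $|A_{jk}|\,\|d_j\|\lesssim\omega_k$ for all distinct $j,k\le r$. Therefore $\check u_k=\check F_k/\sqrt T$ differs from $\hat u_k-\sum_{j\ne k}A_{jk}g_j$ by $O(\omega_k)$ in norm. Using (10), we conclude that

$$\|G'\check u_k-\iota_k\|\lesssim\omega_k,\qquad\|P^\perp\check u_k\|\lesssim\sigma_k^{-1}+\omega_k.\tag{A.10}$$

As in Step 2, this implies $\|\check u_k-g_k\|\lesssim\sigma_k^{-1}+\omega_k$. Lemma 1 gives $\xi=O_p(T^{-1/2})$, and $\lambda^{2-q}=o(T^{-1/2})$ for $q<1$. The factor bound follows.

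If $\alpha_k<1$, then $\check b_k=\hat b_k$ by Theorem 1. If $\alpha_k=1$, then

$$\check b_k-b_k=B(G'\check u_k-\iota_k)+W'g_k+W'(\check u_k-g_k).$$

The first term is $O(N^{1/2}\omega_k)$ by (A.10), and the second is $O_p((N/T)^{1/2})$ by Lemma 1. For the third, Lemma 1(a) gives $\|W\|\lesssim1+\lambda N^{1/2}\lesssim N^{1/2}\beta_k$, while $\|\check u_k-g_k\|\le\|d_k\|+C\theta_k\lesssim\beta_k$. It is therefore $O(N^{1/2}\omega_k)$. Since $\omega_k=O_p(N^{-1}+T^{-1/2})$, the proof is complete. □

### A.4 Proof of Theorem 4

*Proof.* It suffices to obtain each term of each rate separately. In the baseline model, all entries of $F^0$ and $E$ are independent $N(0,1)$. The vectors $b_j$ are positive and constant on disjoint subsets of $\{1,\dots,\lfloor N/2\rfloor\}$ of sizes $\lceil N_j/(4r)\rceil$, and vanish elsewhere. They are scaled so that $\sigma_j^2=4^{-j}N_j$. This model and all the modifications below belong to $\mathcal P$ when $K$ is large enough.

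*(i) The term $N_k^{-1/2}$ for the factors.* In the baseline model, $F_k^0$ given $X$ is Gaussian with covariance $(1+\sigma_k^2)^{-1}I_T$. Among balls of a given radius, the one centered at the mean has the largest probability. Hence

$$\mathbb P\Big(\|\tilde F_k-F_k^0\|_\pm^2\le\frac{T}{2(1+\sigma_k^2)}\Big)\le2\,\mathbb P(\chi_T^2\le T/2)\to0.$$

*(ii) The term $T^{-1/2}$ for both losses.* Let $t=T^{-1/2}/4$, and form an alternative by replacing $b_k$ with $(1+t)b_k$. The pair $(X,(1+t)F_k^0)$ under the alternative is distributed as $(X,F_k^0)$ in the baseline model with the law of $F_k^0$ changed to $N(0,(1+t)^2I_T)$. The Kullback–Leibler divergence of this law from $N(0,I_T)$ is at most $Tt^2$. By Pinsker's inequality, the law of that pair is within total variation distance $1/4$ of the baseline law of $(X,F_k^0)$.

The two loading vectors are at distance $t\sigma_k$. The two error probabilities at radius $t\sigma_k/2$ therefore sum to at least $3/4$.

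For the factors, the events $\|\tilde F_k-F_k^0\|_\pm<t\sqrt T/8$ and $\|\tilde F_k-F_k^0/(1+t)\|_\pm<t\sqrt T/8$ cannot both occur when $\|F_k^0\|\ge\sqrt T/2$. The baseline probability of the second event is within $1/4$ of the success probability under the alternative. So the two error probabilities sum to at least $3/4-o(1)$.

*(iii) The term $N_k^{-1}$ for the loadings.* In one model, replace $b_k$ with $(1+\sigma_k^{-2})^{1/2}b_k$. In another, keep $b_k$ and let $e_t$ be i.i.d. $N(0,I_N+b_kb_k'/\sigma_k^2)$. The law of $X$ is the same in both. The loading vectors are at distance $(\sigma_k^2+1)^{1/2}-\sigma_k\ge1/(3\sigma_k)$. At half this distance, one of the two error probabilities is at least $1/2$.

*(iv) The sparse term for the loadings.* Let $\mu=c_2(L/T)^{1/2}$ and $s=\lfloor N_k\mu^{-q}\rfloor$. If $\alpha_k+q\tau/2<1$, then $s\le N^{1-\epsilon}$ for some $\epsilon>0$ that does not depend on $c_2$. Also $s\mu^2=o(\sigma_k^2)$.

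By the Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there is a family $\mathcal Z$ of binary vectors, supported on the last $\lfloor N/2\rfloor$ coordinates, with the following properties. Each has $s$ ones, any two differ in at least $s/2$ places, and $\log|\mathcal Z|\gtrsim s\log(N/s)\gtrsim sL$. For $z\in\mathcal Z$, replace $b_k$ with

$$b_k^z=(1-s\mu^2/\sigma_k^2)^{1/2}b_k+\mu z.$$

This preserves its length and its orthogonality to the other columns, and adds at most $N_k$ to $\sum_i|b_{ik}|^q$. For $z\ne\tilde z$,

$$s\mu^2/2\le\|b_k^z-b_k^{\tilde z}\|_\pm^2=\|b_k^z-b_k^{\tilde z}\|^2\le2s\mu^2.$$

The divergence between the two laws of $X$ is at most that between the joint laws of $(X,F^0)$. The latter equals $\frac T2\|b_k^z-b_k^{\tilde z}\|^2\le c_2^2sL$. For small $c_2$, Fano's inequality gives error probability at least $1/2$ at a radius of order $\mu\sqrt s\asymp N_k^{1/2}(L/T)^{1/2-q/4}$. □

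### A.5 Proof of Remark 2

*Proof.* Eliminating $M_{12}$ from the two expressions for $S_{12}$ in the proof of Lemma 2 gives

$$(\hat\sigma_1^2-\hat\sigma_2^2)S_{12}=\lambda(\hat\sigma_1^2z_1'\hat b_2-\hat\sigma_2^2z_2'\hat b_1).$$

We have $\|\Delta_k\|=o(N^{1/2})$. Hence $\|\Delta_k\|_1=o(N)$, and $z_k$ agrees with the sign of $b_k$ outside $o(N)$ coordinates. It follows that $z_1'\hat b_2\sim N/2$, $z_2'\hat b_1\sim-N$, $\hat\sigma_1^2\sim10N$ and $\hat\sigma_2^2\sim5N/2$. Thus $S_{12}\sim\lambda N$ and $\|\hat u_2-\check u_2\|=|A_{12}|\sim4\lambda/15$. Finally, $\|\check u_2-g_2\|=o_p(\lambda)$ by Theorem 3. □

## B Related Lemmas and the Proofs

**Lemma 1.** *Suppose that Assumptions 1–3 and (7) hold, and let $c=1/(16m)$. There is a constant $C_0$ such that the following event $\mathcal E$ occurs with high probability:*

(a) $\|Wv\|\le C_0\|v\|+c\lambda\|v\|_1$ *for all* $v\in\mathbb R^N$;

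(b) $\|W'G\|_{\max}\le c\lambda$;

(c) $\gamma\le\lambda$;

(d) $\|Wb_k\|\le C_0\sigma_k$ *for all* $k\le r$.

*Moreover, $\gamma$, $\|G'Wb_k\|/\sigma_k$ and $N^{-1/2}\|W'g_k\|$ are $O_p(T^{-1/2})$.*

By (a) and (b), on $\mathcal E$ we have, for $k\le r$ and all $v$,

$$|\hat u_k'Wv|\le c\lambda\|v\|_1+\|d_k\|(C_0\|v\|+c\lambda\|v\|_1).\tag{B.1}$$

*Proof.* Let $\Xi$ be a deterministic $T\times N$ matrix with rows $a_t'$, and put $a_t=0$ for $t\notin\{1,\dots,T\}$. Then $\operatorname{tr}(\Xi'E)=\sum_s\varepsilon_s'\sum_\ell\Phi_\ell'a_{s+\ell}$. By Minkowski's inequality, the coefficients of the $\varepsilon_{si}$ have $\ell_2$ norm at most $K\|\Xi\|_{\rm F}$. The general Hoeffding inequality (Vershynin, 2018, Theorem 2.6.3), extended to infinite sums by truncation, gives

$$\mathbb P\big(|\operatorname{tr}(\Xi'E)|>x\|\Xi\|_{\rm F}\big)\le2e^{-x^2/C}.\tag{B.2}$$

Prove (a). Let $s=N\wedge\lceil T/L\rceil$. There are at most $N^s\le e^{2T}$ sets $J$ of $s$ columns. For each of them, apply (B.2) to $\Xi=uv'$, with $u$ and $v$ in $1/4$-nets of the unit spheres of $\mathbb R^T$ and $\mathbb R^J$. These nets have at most $9^T$ points each. A union bound gives $\max_J\|W_J\|\le C_0$ outside an event of probability $2e^{-T}$.

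As in Candès et al. (2006), sort the coordinates of $v$ by decreasing magnitude into blocks $J_1,J_2,\dots$ of size $s$. Then $\|v_{J_{i+1}}\|\le s^{-1/2}\|v_{J_i}\|_1$, and there is only one block if $s=N$. Hence $\|Wv\|\le C_0\{\|v\|+(L/T)^{1/2}\|v\|_1\}$. This gives (a) for large $c_\eta$. The same net in $u$, with $\Xi=ub_k'$, gives (d).

Prove (c). For a unit vector $a\in\mathbb R^r$, write $F^0a=\mathcal L\zeta$, where $\zeta$ lists all the innovations. Minkowski's inequality again gives $\|\mathcal L\|\le K$. As $\mathcal L$ has $T$ rows, $\|\mathcal L'\mathcal L\|_{\rm F}^2\le K^4T$. Also $\mathbb E\|Ga\|^2=1$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), again after truncation, yields

$$\mathbb P\big(|\|Ga\|^2-1|>x\big)\le2e^{-T(x\wedge x^2)/C}.$$

A $1/4$-net in $a$ gives both (c) and $\gamma=O_p(T^{-1/2})$.

Finally, condition on $F^0$ with $\gamma\le1$. Applying (B.2) to $\Xi=g_k\iota_i'$ gives (b) by a union bound, and also $\mathbb E[\|W'g_k\|^2\mid F^0]\lesssim N/T$. The choice $\Xi=g_jb_k'$ gives the remaining claim. □

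**Lemma 2.** *For any solution of (5), the matrix $S$ is symmetric and*

$$Y\hat B=\hat US.\tag{B.3}$$

*There is a symmetric $m\times m$ matrix $M$ with zero diagonal such that, whenever $\hat b_k\ne0$,*

$$Y'\hat u_k=\hat b_k+\sum_jM_{jk}\hat b_j+\lambda z_k,\tag{B.4}$$

*where $\|z_k\|_{\max}\le1$ and $z_k'\hat b_k=\|\hat b_k\|_1$. Moreover, $S_{kk}=\hat\sigma_k^2+\pi_k$ for all $k$, and for $j\ne k$,*

$$|S_{jk}-M_{jk}\hat\sigma_j^2|\le\pi_j,\qquad |M_{jk}|\,|\hat\sigma_j^2-\hat\sigma_k^2|\le\pi_j+\pi_k.\tag{B.5}$$

*Proof.* The matrix $\hat U$ maximizes $\operatorname{tr}(U'Y\hat B)$ subject to $U'U=I_m$. The Lagrange condition for this problem is (B.3) with $S$ symmetric.

Next hold $\hat U$ and the zero columns of $\hat B$ fixed, and let $\hat B_+$ collect the nonzero columns. The objective is a finite convex function of these columns. Since $\hat B_+$ has full column rank, the gradients of the orthogonality constraints are linearly independent there. The feasible set is thus locally a smooth manifold. Its normal space consists of the matrices $\hat B_+M$ with $M$ symmetric and zero on the diagonal.

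Every tangent direction is the velocity of a feasible curve. As the objective is locally Lipschitz, its directional derivative in every tangent direction is nonnegative. By convexity, $\hat B_+$ minimizes it over the affine tangent space, so some subgradient lies in the normal space. This is (B.4), after padding $M$ with zeros.

Multiplying (B.4) by $\hat b_k'$ gives the formula for $S_{kk}$. If $j\ne k$ and both columns are nonzero, multiplying by $\hat b_j'$ and using symmetry gives

$$S_{jk}=M_{jk}\hat\sigma_j^2+\lambda z_k'\hat b_j=M_{jk}\hat\sigma_k^2+\lambda z_j'\hat b_k,$$

which implies (B.5). If either column is zero, then $S_{jk}=M_{jk}=0$. □

The next lemma shows that a direction orthogonal to the leading estimated loadings is nearly orthogonal to the leading true loadings, and conversely. The lengths of those leading columns do not enter the bound.

**Lemma 3.** *Let $2\le k\le r+1$ and suppose that $\hat b_l\ne0$ for $l<k$. Define*

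$$a_k=\max_{l<k}\|d_l\|,\qquad h_k=\max_{l<k\le j\le r}|H_{jl}|,\qquad \mu_k=\max_{l<k,\ j\le m}|M_{jl}|,$$

*with $h_{r+1}=0$, and put $\phi_k=a_k+h_k\sigma_k+\mu_k\hat\sigma_k$. If $a_k+\mu_k=o(1)$, then on $\mathcal E$,*

$$\|B_{<k}'v\|\lesssim\phi_k\|v\|+\lambda\|v\|_1\quad\text{whenever }\hat B_{<k}'v=0,$$

$$\|\hat B_{<k}'v\|\lesssim\phi_k\|v\|+\lambda\|v\|_1\quad\text{whenever }B_{<k}'v=0.$$

*Proof.* Take the first $k-1$ columns of $H$ and $M$. Let $H^{(1)},M^{(1)}$ be their first $k-1$ rows and $H^{(2)},M^{(2)}$ their remaining rows. With $Z=(z_1,\dots,z_{k-1})$, equation (B.4) gives

$$v'B_{<k}H^{(1)}-v'\hat B_{<k}(I+M^{(1)})=v'\hat B_{\ge k}M^{(2)}-v'B_{\ge k}H^{(2)}+\lambda v'Z-v'W'\hat U_{<k}.$$

We have $\|\hat B_{\ge k}\|=\hat\sigma_k$ and $\|B_{\ge k}\|=\sigma_k$. By (B.1), the right side therefore has norm $O(\phi_k\|v\|+\lambda\|v\|_1)$. Both $H^{(1)}$ and $I+M^{(1)}$ equal $I+o(1)$, so their inverses are bounded. In each of the two cases, one term on the left vanishes. □

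**Lemma 4.** *Put $\mathcal C_k=G_{\ge k}B_{\ge k}'$ and $\hat{\mathcal C}_k=\hat U_{\ge k}\hat B_{\ge k}'$. On $\mathcal E$, for every $k\le r$,*

$$\|\hat{\mathcal C}_k-\mathcal C_k\|_{\rm F}^2+\sum_{j\ge k}\pi_j\lesssim\sigma_k^2\theta_k,\tag{B.6}$$

$$\|d_k\|\lesssim\delta_k,\qquad\|\Delta_k\|\lesssim\sigma_k\delta_k,\qquad \hat\sigma_k^2-\hat\sigma_{k+1}^2\gtrsim\sigma_k^2,\qquad\max_{j>k}|M_{jk}|\lesssim\theta_k.\tag{B.7}$$

*In addition, $\hat\sigma_j+\pi_j\lesssim1$ for $r<j\le m$.*

*Proof.* We first show that (B.6) implies (B.7) for the same $k$. The matrix $\bar G=G(G'G)^{-1/2}$ has orthonormal columns and satisfies $\|\bar G-G\|\le\gamma\le\lambda$. Thus (B.6) gives

$$\|\hat{\mathcal C}_k-\bar G_{\ge k}B_{\ge k}'\|\lesssim\sigma_k\delta_k.$$

These two matrices have singular values $\hat\sigma_k,\hat\sigma_{k+1},\dots$ and $\sigma_k,\sigma_{k+1},\dots$. Their leading left singular vectors are $\hat u_k$ and $\bar g_k$. Weyl's inequality and Assumption 2 give the stated gap.

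By the theorem of Wedin (1972), a perturbation that is small relative to the gap moves the leading singular vector, up to sign, by at most a constant times their ratio. With our sign convention, this gives $\|d_k\|\lesssim\delta_k$. The bound on $\Delta_k$ follows from $\hat b_k=\hat{\mathcal C}_k'\hat u_k$ and $b_k=B_{\ge k}\bar G_{\ge k}'\bar g_k$. The bound on $M_{jk}$ follows from (B.5), (B.6) and the gap.

We now argue by induction. Let $1\le k\le(r+1)\wedge m$, and assume (B.6) and (B.7) for all smaller indices. Set $\theta_0=0$, and define

$$\mathcal U=\{u:\hat U_{<k}'u=0\},\qquad\mathcal V=\{v:\hat B_{<k}'v=0\},\qquad R=Y-\mathcal C_k=G_{<k}B_{<k}'+W,$$

where $\mathcal C_{r+1}=0$.

*Step 1: the stronger factors act like noise.* For $k\ge2$, the induction hypothesis gives $a_k+h_k\lesssim\delta_{k-1}$ and $\mu_k\lesssim\theta_{k-1}$. So Lemma 3 applies with $\phi_k\lesssim\delta_{k-1}(1+\sigma_k+\hat\sigma_k)$. Also, $\|G_{<k}'u\|\lesssim\delta_{k-1}$ for every unit vector $u\in\mathcal U$. Multiplying these bounds and adding Lemma 1(a), we obtain, for all unit $u\in\mathcal U$ and all $v\in\mathcal V$,

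$$|u'Rv|\le C\{1+\theta_{k-1}(\sigma_k+\hat\sigma_k)\}\|v\|+2c\lambda\|v\|_1.\tag{B.8}$$

For $k=1$, this is Lemma 1(a) itself.

Take $(u,v)=(\hat u_j,\hat b_j)$ with $j\ge k$. Since $\|\mathcal C_k\|\le2\sigma_k$, Lemma 2 and (B.8) give

$$\hat\sigma_j^2+\pi_j=\hat u_j'Y\hat b_j\le C(1+\sigma_k+\theta_{k-1}\hat\sigma_k)\hat\sigma_j+2c\pi_j.$$

The choice $j=k$ shows that $\hat\sigma_k\lesssim1+\sigma_k$. If $k=r+1$, the last display then gives $\hat\sigma_j+\pi_j\lesssim1$ for all $j>r$, which is the final claim of the lemma.

From now on, let $k\le r$. Then $\hat\sigma_k\lesssim\sigma_k$. Both $\phi_k$ and the coefficient of $\|v\|$ in (B.8) are therefore $O(\sigma_k\delta_k)$.

*Step 2: a feasible alternative.* For $k\le j\le r$, the vector $b_j$ is orthogonal to $B_{<k}$. Lemma 3 gives

$$\|\hat B_{<k}'b_j\|\lesssim\sigma_k\delta_k\sigma_j+\lambda\sigma_j^2\lesssim\delta_k\sigma_k\sigma_j.$$

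The projection of $b_j/\sigma_j$ onto $\mathcal V$ is

$$w_j=\frac{b_j}{\sigma_j}-\sum_{l<k}\frac{\hat b_l'b_j}{\sigma_j\hat\sigma_l^2}\,\hat b_l.$$

Since $\hat\sigma_l\gtrsim\sigma_k$ and $\pi_l/\hat\sigma_l^2\lesssim\theta_k$ for $l<k$, it satisfies

$$\|w_j-b_j/\sigma_j\|\lesssim\delta_k,\qquad\lambda\|w_j\|_1\lesssim\lambda\sigma_j+\delta_k\sigma_k\theta_k\lesssim\sigma_k\theta_k.$$

The Gram matrix $\Omega$ of $(w_k,\dots,w_r)$ is $I+O(\delta_k)$. The columns $\tilde v_j$ of $(w_k,\dots,w_r)\Omega^{-1/2}$ are thus orthonormal, lie in $\mathcal V$, and obey the same two bounds.

Similarly, $\|\hat U_{<k}'g_j\|\lesssim\delta_k$ for $k\le j\le r$. Projecting onto $\mathcal U$ and orthonormalizing gives orthonormal vectors $\tilde u_j\in\mathcal U$ with $\|\tilde u_j-g_j\|\lesssim\delta_k$.

Keep the first $k-1$ columns of $(\hat U,\hat B)$, and replace columns $k,\dots,r$ by $(\tilde u_j,\sigma_j\tilde v_j)$. In any further columns, use zero loadings and an orthonormal completion of the factors. This point is feasible. With $\tilde{\mathcal C}=\sum_{j=k}^r\sigma_j\tilde u_j\tilde v_j'$ and $\tilde\Pi=\lambda\sum_{j=k}^r\sigma_j\|\tilde v_j\|_1$, we have

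$$\|\tilde{\mathcal C}-\mathcal C_k\|_{\rm F}\lesssim\sigma_k\delta_k,\qquad\tilde\Pi\lesssim\sigma_k^2\theta_k.\tag{B.9}$$

*Step 3: comparison of the objectives.* Put $\hat\Pi=\sum_{j\ge k}\pi_j$ and $D=\hat{\mathcal C}_k-\tilde{\mathcal C}$. Both $\hat{\mathcal C}_k$ and $\tilde{\mathcal C}$ are orthogonal to $\hat U_{<k}\hat B_{<k}'$ in the trace inner product. The contribution of the first $k-1$ columns therefore cancels, and global optimality gives

$$\tfrac12\|\hat{\mathcal C}_k-\mathcal C_k\|_{\rm F}^2+\hat\Pi\le\tfrac12\|\tilde{\mathcal C}-\mathcal C_k\|_{\rm F}^2+\tilde\Pi+\operatorname{tr}(R'D).$$

Let $y_1,\dots,y_p$ be an orthonormal basis of the column space of $D$, so that $p\le2m$. Then $y_i\in\mathcal U$, $D'y_i\in\mathcal V$ and $\lambda\|D'y_i\|_1\le\hat\Pi+\tilde\Pi$. By (B.8) and $4mc=1/4$,

$$\operatorname{tr}(R'D)=\sum_{i=1}^py_i'R(D'y_i)\le C\sigma_k\delta_k\|D\|_{\rm F}+\tfrac14(\hat\Pi+\tilde\Pi).$$

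Combining the last two displays with (B.9) yields

$$\tfrac12\|\hat{\mathcal C}_k-\mathcal C_k\|_{\rm F}^2+\tfrac34\hat\Pi\le C\sigma_k\delta_k\|\hat{\mathcal C}_k-\mathcal C_k\|_{\rm F}+C\sigma_k^2\theta_k.$$

This implies (B.6). The induction has at most $r+1$ stages, so all constants remain bounded. □
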